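# Bandit Problems with Arbitrary Side Observations: A Short Proof for the Mixed Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the two-armed bandit problem with side observations of Wang, Kulkarni and Poor, a single rule has bounded expected inferior sampling time when the better arm changes with the side observation, and attains the $\log t$ lower bound otherwise. A short, self-contained proof of this theorem is given here. Time is cut into rounds that contain every value of the side observation, and each round is planned by one likelihood test. One counting lemma, a consequence of Jensen's inequality, controls both the estimation errors and the exploration. The argument needs no saddle point, and it gives the optimal constant when none exists.**

## I. INTRODUCTION

A player facing two arms with unknown reward distributions must keep testing the arm that looks worse. Lai and Robbins [1] showed that this typically costs order $\log t$ inferior samples in $t$ plays. Woodroofe [2] allowed the player to see a side observation before each decision. Wang, Kulkarni and Poor determined the value of such observations for i.i.d. sequences in [3], and for more general sequences in [4], [5]. The main result of [4], Theorem 7.2, concerns the *mixed case*, where one rule must serve in two situations.

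1) **The best arm changes with the side observation.** The expected inferior sampling time is to be bounded.
2) **One arm is always better.** The $\log t$ lower bound is to be met with its exact constant.

No proof is printed in [4]. The scheme given for the i.i.d. version [3, Algorithm 4] has thirty lines. It combines Prohorov neighborhoods of empirical measures, three families of counters, forced sampling and a likelihood ratio test. Only the test is kept here, with the same threshold function. The analysis then needs no concentration of empirical measures and no lower bound on how often an arm has been sampled. (We have not been able to consult the full text of [5].)

Several ingredients come from earlier work. Drawing an experiment from a maximin distribution at the maximum likelihood estimate is Chernoff's procedure [6]. Likelihood tests and game values were used for adaptive allocation in [7], [8], and fractional moments of likelihood ratios appear in [6], [9]. Episodes with a threshold depending on the episode number are used in [10]. Our counting lemma is a variant of the multiplicative drift theorem [11], and our lower bound follows the change of measure in [1]. The later general results do not directly give the theorem. They treat i.i.d. observations, the guarantee in [9] concerns only the coefficient of $\log t$, and [10], [12] combine bounded regret with a logarithmic term that is optimal up to a factor.

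Section II sets up the model and Section III proves three short lemmas. Section IV states the theorems and the scheme, whose proofs are in the appendices. Three details printed in [4] need correction, and Section V shows by examples that each correction is forced.

## II. GENERAL FORMULATION

The side observations $\{X_\tau\}$ take values in $\mathbf X$, and the unknown configuration is $C_0=(\theta_1,\theta_2)\in\Theta^2$. Given the whole sequence $\{X_\tau\}$, the rewards $Y_t^i$ are independent, and $Y_t^i$ has law $H_{\theta_i}(\cdot|X_t)$. The family $\{H_\theta\}$ is known and has finite means.

A rule selects $\phi_t\in\{1,2\}$ from $X_1,\dots,X_t$, the rewards already received, and possibly independent random draws. The inferior sampling time $T_{inf}(t)$ counts the times $\tau\le t$ at which the selected arm has a strictly smaller conditional mean than the other. Thus neither arm is inferior at a tie.

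*Definition 2.1 (Uniformly Good Rules):* A rule is uniformly good if $\mathsf E_C\{T_{inf}(t)\}=o(t^\alpha)$ for every $C\in\Theta^2$ and $\alpha>0$.

Table I collects the notation. Probabilities without a subscript are taken under $C_0$.

**TABLE I. GLOSSARY**

| Notation | Description |
|---|---|
| $\mu_\theta(x)$ | Mean of $H_\theta(\cdot\vert x)$. |
| $I(a,\theta\vert x)$ | Kullback–Leibler number of $H_a(\cdot\vert x)$ relative to $H_\theta(\cdot\vert x)$. |
| $a\prec b$ | $\mu_a(x)<\mu_b(x)$ for all $x$. |
| $B(b)$ | The set of $\theta$ with $\mu_\theta(x)>\mu_b(x)$ for some $x$. |
| $N_x(t)$ | Number of $\tau\le t$ with $X_\tau=x$. |
| $W_T(x)$ | The waiting time $\inf\{l>0:X_{T+l}=x\}$. |

The conditions keep their labels from [4].

- Independence (*Ch2*): The law of $\{X_\tau\}$ is the same for all configurations.
- Mixed case (*Ch5*): The best arm varies with $x$ for some configurations and not for others. We use only the consequence $|\mathbf X|,|\Theta|\ge2$.
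- *R1:* $\mathbf X$ is finite.
- *R2:* $0<I(a,\theta|x)<\infty$ for all $x$ and all $a\ne\theta$.
- Parameter space (*A2*): $\Theta$ is finite.
- Side observations (*A3*): There is $d<\infty$ with $\mathsf E\{W_T(x)|T\}\le d$ for every $x$ and every stopping time $T$ of $\{X_\tau\}$.

We allow $T=0$ in *A3*, which at worst replaces $d$ by $d+1$. By *R2*, for each $x$ the laws $H_\theta(\cdot|x)$ have strictly positive densities $h_\theta(\cdot|x)$ with respect to a common measure.

## III. ESSENTIAL PROPERTIES

*Definition 3.1 (Rounds):* Put $\sigma_0=0$. Round $n$ starts at time $\sigma_{n-1}+1$ and ends at the first time $\sigma_n$ by which every $x\in\mathbf X$ has appeared in it. Let $\mathcal F_n$ be the player's history through time $\sigma_{n-1}$.

The first lemma is the only use of *A3*.

*Lemma 3.1 (Length of a Round):* Under *R1* and *A3*,
$$\mathsf E\{\sigma_n-\sigma_{n-1}|\mathcal F_n\}\le D:=d|\mathbf X|.$$

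*Proof:* Let $A$ be an event determined by $X_1,\dots,X_t$. Apply *A3* to the stopping time that equals $t$ on $A$ and $t+1$ elsewhere. Since $A$ is arbitrary, $\mathsf E\{W_t(x)|X_1,\dots,X_t\}\le d$. Given $X_1,\dots,X_t$, the rest of the history through time $t$ is independent of the later side observations, so it may be added to the conditioning. On $\{\sigma_{n-1}=t\}$, the round has length at most $\sum_xW_t(x)$. ∎

For $0<s\le1$, define $\rho_s(a,\theta|x):=\mathsf E\{r^s\}$, where $r=h_\theta(Y|x)/h_a(Y|x)$ and $Y\sim H_a(\cdot|x)$. Note that $\rho_1=1$.

*Lemma 3.2 (Likelihood Ratios):* Under *R2*, for $a\neq\theta$ and $0<s<1$,
$$\rho_s(a,\theta|x)<1,\qquad \lim_{s\downarrow0}\frac{1-\rho_s(a,\theta|x)}{s}=I(a,\theta|x).$$

*Proof:* The variable $r$ has mean one and is not constant, so Jensen's inequality is strict. As $s\downarrow0$, the quotient $(1-r^s)/s$ increases from the integrable variable $1-r$ to $-\log r$. Monotone convergence gives the limit. ∎

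The last lemma says that a supermartingale cannot often be both large and contracting.

*Lemma 3.3 (Counting):* Let $\gamma>0$ and $z,u\ge1$. Let $\{Z_n\}$ be a nonnegative $\{\mathcal F_n\}$-supermartingale with $Z_1\le z$. Suppose that on each event $A_n\in\mathcal F_n$,
$$Z_n\ge1/u\quad\text{and}\quad\mathsf E\{Z_{n+1}|\mathcal F_n\}\le e^{-\gamma}Z_n.$$
Then
$$\sum_n\mathsf P(A_n)\le1+\frac{1+\log(zu)}{\gamma}.$$

*Proof:* Let $g(y)=y$ on $[0,1]$ and $g(y)=1+\log y$ for $y\ge1$. This function is nonnegative, increasing and concave. Put $U_n=ue^\gamma Z_n$, so that $e^{-\gamma}U_n\ge1$ on $A_n$. By Jensen's inequality,
$$\mathsf E\{g(U_{n+1})|\mathcal F_n\}\le g\big(e^{-\gamma1_{A_n}}U_n\big)=g(U_n)-\gamma1_{A_n}.$$
Taking expectations and summing gives $\gamma\sum_n\mathsf P(A_n)\le g(ue^\gamma z)=\gamma+1+\log(zu)$. ∎

## IV. MIXED CASE

### A. Formulation

Call $C_0$ *ordered* if $\theta_1\prec\theta_2$ or $\theta_2\prec\theta_1$. A configuration whose best arm varies with $x$ is not ordered. For $a\prec b$, define
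$$K(a,b):=\inf_{\theta\in B(b)}\max_xI(a,\theta|x)$$
and, when $\Theta$ is finite,
$$V(a,b):=\max_w\min_{\theta\in B(b)}\sum_xw(x)I(a,\theta|x),$$
where $w$ ranges over probability vectors on $\mathbf X$. Fix a maximizer $w_{a,b}$. Both quantities are $\infty$ if $B(b)$ is empty. For ordered $C_0$, write $K_{C_0}$ and $V_{C_0}$ for their values with the worse parameter first.

The constant in [4] is $K_{C_0}$. Its attainment there rests on one more assumption.

- Saddle point (*A5*): For all $a\prec b$, $\ \max_x\min_{\theta\in B(b)}I(a,\theta|x)=K(a,b)$.

This is the form given in [3]. The version printed in [4] is discussed in Example 1. For finite $\Theta$ we always have
$$0<\max_x\min_{\theta\in B(b)}I(a,\theta|x)\le V(a,b)\le K(a,b).$$
Hence *A5* implies $V=K$, and $w_{a,b}$ may then be taken to be a point mass.

### B. Lower Bound

The lower bound needs only the following evenness condition:
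$$\mathsf P\big(N_x(t)\ge t/\log t\big)\to1\quad\text{for every }x.\tag{1}$$
This follows from *R1* and *A3*, because Lemma 3.1 gives $\mathsf P(N_x(t)<m)\le\mathsf P(\sigma_m>t)\le mD/t$.

*Theorem 4.1:* Assume *Ch2*, *R1*, *R2* and (1), and let $C_0$ be ordered. For every uniformly good rule and every $\epsilon\in(0,1)$,
$$\mathsf P\Big(T_{inf}(t)\ge\frac{(1-\epsilon)\log t}{K_{C_0}}\Big)\to1,\qquad\liminf_{t\to\infty}\frac{\mathsf E\{T_{inf}(t)\}}{\log t}\ge\frac1{K_{C_0}}.$$
(If $K_{C_0}=0$, read any positive number in its place.) If $\Theta$ is finite, both statements hold with $V_{C_0}$ in place of $K_{C_0}$.

The proof is in Appendix I.

### C. Asymptotic Tightness

Let $f(n)=n\log^2(n+2)$. This function is increasing and at least one, $\sum_n1/f(n)<\infty$, and $\log f(n)\sim\log n$.

In each round, the player records only the first reward from each arm that is played. Let $L_n^i(\theta)$ be the product of $h_\theta(y|x)$ over the records $(x,y)$ of arm $i$ before round $n$, with $L_1^i\equiv1$. Let $\hat\theta_n^i$ maximize $L_n^i$, with ties broken in a fixed order, and put $\hat C_n=(\hat\theta_n^1,\hat\theta_n^2)$.

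> **Algorithm 1** (round $n$)
>
> 1. If $\hat C_n$ is not ordered, follow a fixed map from $\mathbf X$ *onto* $\{1,2\}$ that selects a best arm under $\hat C_n$ at every $x$.
> 2. If $\hat\theta_n^i\prec\hat\theta_n^j$, play arm $j$ throughout, with one possible exception. If
> $$L_n^i(\theta)\ge L_n^i(\hat\theta_n^i)/f(n)\quad\text{for some }\theta\in B(\hat\theta_n^j),\tag{2}$$
> draw $x$ from $w_{\hat\theta_n^i,\hat\theta_n^j}$ at the start of the round, and play arm $i$ at the first appearance of $x$. This play is called a *probe*.

The map in Line 1 exists. Indeed, if a choice of best arms uses one arm only, the other arm ties with it at some $x$, and we switch there. Since $|\mathbf X|\ge2$, both arms are then used. For the same reason, both arms are played in a round with a probe. In particular, the set of arms played in round $n$ is determined by $\mathcal F_n$.

*Theorem 4.2 (Asymptotic Tightness):* Assume *Ch2*, *Ch5*, *R1*, *R2*, *A2* and *A3*, and use Algorithm 1.

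1) If $C_0$ is not ordered, or if $V_{C_0}=\infty$, then $\sup_t\mathsf E\{T_{inf}(t)\}<\infty$.
2) If $C_0$ is ordered, then $\mathsf E\{T_{inf}(t)\}/\log t\to1/V_{C_0}$.

Under *A5* the limit is $1/K_{C_0}$ and the rule can be taken deterministic. This is Theorem 7.2 of [4].

The proof, in Appendix II, rests on the fact that a wrong estimate need not be corrected unless it causes a loss. Every record of an arm contracts its wrong likelihood ratios, so an arm is seldom played while misestimated. An arm left out of a round may stay misestimated. But if leaving it out causes a loss while the other estimate is right, its true parameter must have failed test (2), and this has summable probability. Only the probes made with $\hat C_n=C_0$ remain, and they gather information at rate $V_{C_0}$.

## V. NECESSARY CONDITIONS

Theorems 4.1 and 4.2 together identify when the constant of [4] is attainable.

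*Corollary 5.1:* Under the hypotheses of Theorem 4.2, some uniformly good rule attains $1/K_{C_0}$ at an ordered $C_0$ if and only if $V_{C_0}=K_{C_0}$.

The following examples explain our three departures from the printed text of [4]. They are not used in the proofs. In each, $\mathbf X=\{1,2\}$, a parameter is a pair of means, and $H_\theta(\cdot|x)=\mathcal N(\theta(x),1)$. The true parameters are $\theta_1=(0,0)$ and $\theta_2=(1,1)$.

- *Example 1 (The set in A5):* In [4], the minimum in *A5* is printed over the $x$-dependent set $\{\theta:\mu_\theta(x)>\mu_b(x)\}$. Take $\Theta=\{\theta_1,\theta_2,(2,-1),(-1,2)\}$ and i.i.d. uniform side observations. The only ordered pair is $\theta_1\prec\theta_2$. The two members of $B(\theta_2)$ have information vectors $(2,\frac12)$ and $(\frac12,2)$. The printed condition holds, with $K_{C_0}=2$, but $V_{C_0}=5/4$. Hence no uniformly good rule attains $1/K_{C_0}$, and the condition must be read as in [3].

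- *Example 2 (Evenness):* Theorem 7.1 of [4] assumes only $\liminf\mathsf E\{N_x(t)\}/t>0$ in place of (1). Take $\Theta=\{\theta_1,\theta_2,(2,-1)\}$ and $X_t=X_1$ for all $t$, with $X_1$ uniform. After seeing $X_1=x$, run Algorithm 1 for the family $\{H_\theta(\cdot|x)\}$, using the parity of $t$ as a dummy side observation. This rule is uniformly good. On $\{X_1=2\}$ no parameter beats arm 2, so $T_{inf}(t)$ stays bounded almost surely on that event, although $K_{C_0}=2$.

- *Example 3 (The factor $1-\epsilon$):* This factor appears in [3] but not in [4]. Use Algorithm 1 with the $\Theta$ of Example 2 and i.i.d. uniform side observations. By Appendix II, almost surely all but finitely many plays of arm 1 are probes with $\hat C_n=C_0$. Along these probes, the log-likelihood ratio of $\theta_1$ against $(2,-1)$ is a Gaussian random walk $S_k$ with drift 2. Put $k=\lfloor\frac12\log t-\log\log t\rfloor$. By (2), for large $t$ the event $T_{inf}(t)\ge\frac12\log t$ forces $S_k\le2k+O(\log k)$. Its probability is therefore at most $\frac12+o(1)$.

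## VI. CONCLUSIONS

The mixed case can be settled with one likelihood test per round and two applications of one counting lemma. The side observations enter the analysis of the scheme only through the expected length of a round. The saddle point assumption serves only to make the best probe deterministic and to identify $V_{C_0}$ with $K_{C_0}$. Table II lists the results.

**TABLE II. SUMMARY FOR ALGORITHM 1**

| Configuration | Expected inferior sampling time |
|---|---|
| Not ordered, or $V_{C_0}=\infty$ | Bounded |
| Ordered, $V_{C_0}<\infty$ | $(1+o(1))\log t/V_{C_0}$, which is optimal |
| The same, with *A5* | $(1+o(1))\log t/K_{C_0}$ |

## APPENDIX I. PROOF OF THEOREM 4.1

By symmetry let $\theta_1\prec\theta_2$. Then $T_{inf}(t)$ equals $T_1(t)$, the number of plays of arm 1. There is nothing to prove if $B(\theta_2)$ is empty. Otherwise fix a finite nonempty $B'\subseteq B(\theta_2)$, and put
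$$V'=\max_w\min_{\theta\in B'}\sum_xw(x)I(\theta_1,\theta|x),\qquad m=\frac{(1-\epsilon)\log t}{V'}.$$
It suffices to show that $\mathsf P(T_1(t)<m)\to0$ for every such $B'$ and $\epsilon$. Singletons $B'$ approaching the infimum then give $K_{C_0}$, and $B'=B(\theta_2)$ gives $V_{C_0}$. The bounds in expectation follow by Markov's inequality.

Let $\Lambda_t(\theta)$ be the log-likelihood ratio of $\theta_1$ against $\theta$ for all rewards from arm 1 through time $t$. Let $n_x$ of these rewards be taken at $x$. Successive rewards of arm 1 at a given $x$ may be realized as the terms of an i.i.d. sequence. For i.i.d. sums $S_k$ with mean $kI$, the strong law gives $\max_{k\le m}|S_k-kI|=o(m)$ almost surely. Hence, on $\{T_1(t)<m\}$,
$$\min_{\theta\in B'}\Lambda_t(\theta)\le\min_{\theta\in B'}\sum_xn_xI(\theta_1,\theta|x)+o(\log t)\le mV'+o(\log t).$$
By this and (1), apart from an event of vanishing probability, $\{T_1(t)<m\}$ is covered by the events
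$$G_\theta=\Big\{T_1(t)<m,\ \ \Lambda_t(\theta)\le(1-\tfrac\epsilon2)\log t,\ \ \min_xN_x(t)\ge\frac t{\log t}\Big\},\quad\theta\in B'.$$
Under $C'=(\theta,\theta_2)$, arm 2 is inferior at some $x$. So on $G_\theta$, at least $t/\log t-m$ plays are inferior under $C'$. By *Ch2*, the likelihood ratio of $C_0$ against $C'$ for the whole history is $e^{\Lambda_t(\theta)}$. Therefore, for large $t$,
$$\mathsf P_{C_0}(G_\theta)\le t^{1-\epsilon/2}\,\mathsf P_{C'}(G_\theta)\le\frac{t^{1-\epsilon/2}\,\mathsf E_{C'}\{T_{inf}(t)\}}{t/\log t-m}.$$
The right side tends to zero because the rule is uniformly good. ∎

## APPENDIX II. PROOF OF THEOREM 4.2

Put $R_n^i(\theta)=L_n^i(\theta)/L_n^i(\theta_i)$. This ratio is unchanged by a round in which arm $i$ is not played. Otherwise, let $\xi$ be the side observation at the first play of arm $i$ in the round. Given $\mathcal F_n$, the round's random draw and all of $\{X_\tau\}$, the time of that play is fixed, and its reward has law $H_{\theta_i}(\cdot|\xi)$. Thus, when arm $i$ is played,
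$$\mathsf E\{R_{n+1}^i(\theta)^s|\mathcal F_n\}=R_n^i(\theta)^s\;\mathsf E\{\rho_s(\theta_i,\theta|\xi)\,|\,\mathcal F_n\}.\tag{3}$$
In particular, $R_n^i(\theta)^s$ is a supermartingale starting at one, for every $0<s\le1$.

Call round $n$ *bad* if, for some arm $i$, one of these $\mathcal F_n$-events occurs:
$$A_n^i=\{\text{arm $i$ is played in round $n$ and }\hat\theta_n^i\ne\theta_i\},\qquad Q_n^i=\{\max_\theta R_n^i(\theta)>f(n)\}.$$

*Step 1: In a round that is not bad, any inferior play is a probe with $\hat C_n=C_0$.*

If both arms are played, both estimates are right, so every play other than a probe is optimal. If only arm $j$ is played, then $\hat\theta_n^j=\theta_j$, and (2) fails for the other arm $i$. Since $Q_n^i$ does not occur, $\theta_i$ satisfies the inequality in (2). Hence $\theta_i\notin B(\theta_j)$, which says that arm $j$ is optimal at every $x$.

*Step 2: The bad rounds have finite expected total length.*

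Markov's inequality gives $\mathsf P(Q_n^i)\le|\Theta|/f(n)$, which is summable. For $A_n^i$, take
$$Z_n=\sum_{\theta\ne\theta_i}R_n^i(\theta)^{1/2},\qquad e^{-\gamma}=\max_{\theta\ne\theta_i,\,x}\rho_{1/2}(\theta_i,\theta|x)<1.$$
On $A_n^i$, a wrong parameter maximizes the likelihood, so $Z_n\ge1$, and (3) gives contraction by $e^{-\gamma}$. Lemma 3.3 with $u=1$ and $z=|\Theta|$ shows that $\sum_n\mathsf P(A_n^i)<\infty$. Since badness is determined by $\mathcal F_n$, Lemma 3.1 bounds the expected total length of the bad rounds by
$$c:=D\sum_{n,i}\big(\mathsf P(A_n^i)+\mathsf P(Q_n^i)\big)<\infty.$$

If $C_0$ is not ordered, or if $V_{C_0}=\infty$, no probe is made when $\hat C_n=C_0$. Then $\mathsf E\{T_{inf}(t)\}\le c$ for all $t$, which proves part 1.

*Step 3: Counting the remaining probes.*

By symmetry let $\theta_1\prec\theta_2$, with $V_{C_0}<\infty$, and write $w=w_{\theta_1,\theta_2}$. Fix $0<v<V_{C_0}$. Since $B(\theta_2)$ is finite, Lemma 3.2 provides $s\in(0,1)$ with
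$$\sum_xw(x)\rho_s(\theta_1,\theta|x)\le1-sv\le e^{-sv}\quad\text{for all }\theta\in B(\theta_2).$$
Fix $t$, and take
$$Z_n=\sum_{\theta\in B(\theta_2)}R_n^1(\theta)^s,\qquad A_n=\{n\le t,\ \hat C_n=C_0,\ \text{round $n$ has a probe}\}.$$
On $A_n$, test (2) gives $Z_n\ge f(t)^{-s}$. Also $\xi$ has conditional law $w$, so (3) gives contraction by $e^{-sv}$. Apply Lemma 3.3 with $u=f(t)^s$, $\gamma=sv$ and $z=|\Theta|$. At most $t$ rounds have begun by time $t$, so Steps 1 and 2 yield
$$\mathsf E\{T_{inf}(t)\}\le c+1+\frac{1+\log|\Theta|}{sv}+\frac{\log f(t)}{v}.$$
Divide by $\log t$, let $t\to\infty$, and then let $v\uparrow V_{C_0}$. This gives
$$\limsup_{t\to\infty}\frac{\mathsf E\{T_{inf}(t)\}}{\log t}\le\frac1{V_{C_0}}.$$
All configurations are now covered, so the rule is uniformly good, and Theorem 4.1 supplies the matching lower limit. ∎
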